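\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}

\title{\LARGE \bf A Short Validity Proof for a Strong $r$-Robustness Barrier
with Small Sigmoid Offset, and a Counterexample to the Unrestricted Claim}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong $r$-robustness lets the followers in a robot network track their
leaders even when some robots transmit false values. Lee and Panagou proposed
a Control Barrier Function (CBF) for this property and stated that it is valid
for all parameters. We show by a five-robot example that this statement is
false, and we give a short proof of a corrected one. The proof contracts the
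whole formation toward the origin and uses one induction. Assuming unbounded
inputs and a minimum distance between robots, it establishes the barrier
inequality at every safe state if the offset of the activation sigmoid is below
an explicit bound. No bound is needed at states whose intermediate activations
are nonnegative, which is the sign condition that the original argument relies
on. For arbitrary parameters and unbounded inputs, we prove the inequality at
almost every safe state. The original assumption of an extreme agent is not
used.
\end{abstract}

\section{Introduction}
In leader-follower consensus, a team of robots must adopt a value held by a few
of its members. If some members misbehave, the others can protect themselves by
discarding outlying messages \cite{leblanc}. This succeeds when the
communication graph is strongly $r$-robust \cite{mitra} for large enough $r$
\cite{usevitch}. Links between mobile robots depend on distance, so the motion
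controller has to preserve this property.

Control Barrier Functions (CBFs) \cite{ames} and High-Order CBFs (HOCBFs)
\cite{xiao} turn such requirements into constraints on the input. They have
been used for connectivity \cite{wang,capelli}, for $r$-robustness
\cite{cavorsi}, and for degree conditions that imply resilience \cite{lee25}.
For strong $r$-robustness, Lee and Panagou \cite{lee} smooth the bootstrap
percolation process to get one candidate HOCBF per follower, and merge these
candidates as in \cite{black}. Their main result \cite[Theorem~3]{lee} states
that the merged function is a valid CBF for all positive weights.

Their proof, the only one we know of, follows \cite{capelli} in moving a single
\emph{extreme agent}, a robot that is the unique maximizer or minimizer of some
coordinate. It then tracks the signs of partial derivatives through the
percolation rounds. This step needs the activation states of the intermediate
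rounds to be nonnegative. However, the safe set constrains only the last round,
and any follower with at most $r$ leader neighbors has a negative state after
the first round.

We move all robots at once, by contracting the formation. Every link then
strengthens, so no robot has to be selected and no coordinates appear. The
direction itself is classical. Testing forces against the position vector gives
the stress energy of rigidity theory \cite{connelly}, and a related weighted
Laplacian is used for a composed barrier in \cite[Lemma~4.1]{wang}. What we add
is an inequality that passes through the percolation rounds even when some
activation states are negative.

\emph{Contributions:}
The theorem of \cite{lee} cannot be proved as stated, because it is false
(Theorem~\ref{thm:counter}). For the same barrier and unbounded inputs, we
prove its inequality
\begin{itemize}
\item at every collision-free safe state whose intermediate activations are
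nonnegative (Theorem~\ref{thm:main});
\item at every safe state with a prescribed minimum separation, if the sigmoid
offset $q$ is below an explicit bound that depends on that separation
(Theorem~\ref{thm:main});
\item at almost every safe state, for all parameters (Theorem~\ref{thm:ae}).
\end{itemize}
We use no lemma of \cite{lee} and assume no extreme agent.

\emph{Organization:}
Sections~\ref{sec:notation} and~\ref{sec:prelim} fix the notation and state the
problem. Section~\ref{sec:hocbf} proves the contraction lemma, and
Section~\ref{sec:comp} applies it to the composed CBF. The counterexample is in
Section~\ref{sec:counter}, and Section~\ref{sec:conclusion} concludes.

\section{Notation}
\label{sec:notation}
We write $[c]=\{1,\dots,c\}$ and treat gradients as row vectors. For a slope
$s>0$ and an offset $q\in(0,1)$, let
\begin{equation}
\sigma_{s,q}(y)=\frac{1+q}{1+q^{-1}e^{-sy}}-q .
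\end{equation}
This function is real analytic, takes values in $(-q,1)$, has the sign of $y$,
and satisfies
\begin{equation}
\sigma_{s,q}'(y)=\frac{q(1+q)\,s\,e^{-sy}}{(q+e^{-sy})^2}>0 .
\label{eq:sigprime}
\end{equation}
Dropping $q$ from the denominator and using $te^{-t}\le 1/e$ gives
\begin{equation}
y\,\sigma_{s,q}'(y)\ge -q(1+q)/e>-q\qquad\text{for }y<0 .
\label{eq:tail}
\end{equation}
We abbreviate $\sigma=\sigma_{s,q}$, and write $\sigma_A=\sigma_{s_A,q_A}$ for
a second sigmoid with $s_A>0$ and $q_A\in(0,1)$.

\section{Preliminaries and Problem Statement}
\label{sec:prelim}
The model and the candidate barriers are those of \cite{lee}.

\subsection{System Dynamics}
Robot $i\in[n]$ has position $p_i\in\mathbb R^m$. With $M=nm$, the stacked
positions, velocities and inputs in $\mathbb R^M$ obey
\begin{equation}
\dot{\mathbf p}=\mathbf v,\qquad \dot{\mathbf v}=\mathbf u ,
\label{eq:dyn}
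\end{equation}
and the state is $\mathbf x=(\mathbf p,\mathbf v)$. Let
$\Delta_{ij}=\|p_i-p_j\|$. The graph $\mathcal G$ joins distinct robots $i,j$
when $\Delta_{ij}<R$, and $\mathcal N_j$ is the set of neighbors of $j$. The
leaders are $\mathcal L=[l]$, and the other $f=n-l$ robots form the follower
set $\mathcal F$.

\subsection{Strong $r$-Robustness and Activation States}
Fix integers $1\le r\le l-1$ and $1\le\delta\le f$.

\begin{definition}[\textbf{strongly $r$-robust} \cite{mitra}]
The graph $\mathcal G$ is strongly $r$-robust with respect to $\mathcal L$ if
each nonempty $S\subseteq\mathcal F$ contains some $j$ with
$|\mathcal N_j\setminus S|\ge r$.
\end{definition}

The edge weights are $\bar a_{ij}=a(\Delta_{ij})\in[0,1)$ for $i\ne j$, where
\begin{equation}
a(t)=\sigma_A\big(\max\{R^2-t^2,0\}^3\big).
\end{equation}
They are $C^2$ functions of $\mathbf p$. The diagonal entries equal a constant
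$\bar a_{jj}=d\in[0,1)$. The formula in \cite{lee} gives $d=a(0)$, while
omitting self-loops gives $d=0$; all our results hold for both choices. We put
$b=-a'$, so that for $0<t<R$,
\begin{equation}
b(t)=6t(R^2-t^2)^2\,\sigma_A'\big((R^2-t^2)^3\big)>0 .
\label{eq:b}
\end{equation}

A leader $i$ has activation state $\pi_i(k)=1$ in every round $k$. A follower
$j$ has $\pi_j(0)=0$ and, for $k\in[\delta]$,
\begin{equation}
\begin{split}
\pi_j(k)&=\sigma\big(y_j(k)\big),\\
y_j(k)&=\sum_{i=1}^n\bar a_{ji}\,\pi_i(k-1)-r .
\end{split}
\label{eq:rec}
\end{equation}
These states certify robustness, as observed in \cite[Proposition~1]{lee}. Here
is a direct proof of the form we need.

\begin{proposition}
\label{prop:robust}
If $\pi_j(\delta)>0$ for all $j\in\mathcal F$, then $\mathcal G$ is strongly
$r$-robust with respect to $\mathcal L$.
\end{proposition}
\begin{proof}
Given a nonempty $S\subseteq\mathcal F$, take the first round $k\ge1$ in which
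some $j\in S$ has $\pi_j(k)>0$. Since $\pi_i(k-1)\le0$ for all $i\in S$, we get
$r<\sum_i\bar a_{ji}\pi_i(k-1)\le|\mathcal N_j\setminus S|$.
\end{proof}

\subsection{Candidate Barrier Functions}
Fix $\epsilon>0$, gains $\eta_{c,1},\eta_{c,2}>0$ and weights $w_c>0$ for
$c\in[f]$. Define
\begin{equation}
\begin{aligned}
h_c&=\pi_{l+c}(\delta)-\epsilon,\\
\psi_{c,1}&=\dot h_c+\eta_{c,1}h_c,\qquad
\psi_{c,2}=\dot\psi_{c,1}+\eta_{c,2}\psi_{c,1},\\
\phi&=1-\sum_{c=1}^f e^{-w_c\psi_{c,1}} .
\end{aligned}
\end{equation}
The safe states form the set
\[
\mathcal C=\{\mathbf x\mid h_c\ge0\text{ and }\psi_{c,1}\ge0
\text{ for all }c\in[f]\}.
\]
The condition $\phi\ge0$ implies $\dot h_c\ge-\eta_{c,1}h_c$ for all $c$. Hence
a trajectory that starts in $\mathcal C$ and keeps $\phi\ge0$ stays in
$\mathcal C$, and its graph stays strongly $r$-robust by
Proposition~\ref{prop:robust}. As in \cite{lee}, the safety set of $\phi$ is
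regarded as a subset of $\mathcal C$; precisely, we take it to be
$\mathcal S=\{\mathbf x\in\mathcal C\mid\phi\ge0\}$.

Along \eqref{eq:dyn}, with $\lambda_c=w_ce^{-w_c\psi_{c,1}}>0$, we have
\begin{align}
\dot\psi_{c,1}&=\mathbf v^T\nabla^2h_c\,\mathbf v
+\eta_{c,1}\nabla h_c\,\mathbf v+\nabla h_c\,\mathbf u,
\label{eq:psidot}\\
\dot\phi&=\sum_{c=1}^f\lambda_c\,\dot\psi_{c,1}.
\label{eq:phidot}
\end{align}

\subsection{Problem Statement}
We keep two of the assumptions of \cite{lee}.

\begin{assump}
\label{as:sep}
Collisions are prevented: for some $\Delta_d\in(0,R)$, the state lies in
$\mathcal D=\{\mathbf x\mid\Delta_{ij}\ge\Delta_d\text{ for all }i\ne j\}$.
\end{assump}
\begin{assump}
\label{as:input}
Every input $\mathbf u\in\mathbb R^M$ is admissible.
\end{assump}

The function $\phi$ is a \emph{valid CBF} if, for some class $\mathcal K$
function $\alpha$, we have $\sup_{\mathbf u}\dot\phi\ge-\alpha(\phi)$ on
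$\mathcal S\cap\mathcal D$. Theorem~3 of \cite{lee} asserts this for all
parameters, excluding only the states that have no extreme agent. Its proof
aims at the inequality
\begin{equation}
\sup_{\mathbf u}\dot\phi(\mathbf x,\mathbf u)\ge0
\label{eq:goal}
\end{equation}
for $\mathbf x\in\mathcal C$, which suffices for every $\alpha$. Our problem is
to find when \eqref{eq:goal} holds and to prove it simply.

\section{HOCBFs under Contraction}
\label{sec:hocbf}
\subsection{Contracting the Formation}
For a function $g$ of the positions, let
\[
Dg=\frac{\mathrm d}{\mathrm d\tau}\,g(e^{-\tau}\mathbf p)\Big|_{\tau=0}
=-\nabla g\,\mathbf p
\]
be its rate of change under contraction. For $i\ne j$ we have
$D\bar a_{ij}=\Delta_{ij}b(\Delta_{ij})$. Thus, on $\mathcal D$,
\begin{equation}
\kappa\,\bar a_{ij}\le D\bar a_{ij}\le K\qquad(i\ne j),
\label{eq:edge}
\end{equation}
where
\[
\kappa=\inf_{\Delta_d\le t<R}\frac{t\,b(t)}{a(t)},\qquad
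K=\max_{\Delta_d\le t\le R}t\,b(t).
\]
Here $\kappa>0$, because the ratio is positive and continuous and tends to
infinity as $t\to R$.

\begin{lemma}
\label{lem:contract}
Let $\mathbf x\in\mathcal C\cap\mathcal D$, and suppose that
\begin{itemize}
\item[(a)] $\pi_i(k)\ge0$ at $\mathbf x$ for all $i\in\mathcal F$ and
$k<\delta$, or
\item[(b)] $q<q_*:=\dfrac{\kappa(r-d)}{f(K+\kappa)}$.
\end{itemize}
Then $Dh_c>0$ for every $c\in[f]$.
\end{lemma}
\begin{proof}
We show by induction on $k\in[\delta]$ that
\begin{equation}
Dy_j(k)>\kappa\,y_j(k)\qquad\text{for all }j\in\mathcal F .
\label{eq:key}
\end{equation}
Write $\pi_i=\pi_i(k-1)$. If $i\in\mathcal L$ or $k=1$, then $\pi_i$ is
constant. Otherwise the induction hypothesis gives
$D\pi_i>\kappa y\sigma'(y)$ with $y=y_i(k-1)$. In either case $D\pi_i\ge0$ when
$\pi_i\ge0$, and by \eqref{eq:tail}, $D\pi_i\ge-\kappa q$ when $\pi_i<0$. The
product rule, \eqref{eq:edge} and $-q<\pi_i\le1$ now give
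\[
D(\bar a_{ji}\pi_i)-\kappa\bar a_{ji}\pi_i\ge
\begin{cases}
0, & \pi_i\ge0,\ i\ne j,\\
-\kappa d, & \pi_i\ge0,\ i=j,\\
-(K+\kappa)q, & \pi_i<0 .
\end{cases}
\]
Let $N$ be the number of negative $\pi_i$. Summing over $i$ yields
\[
Dy_j(k)-\kappa y_j(k)\ge\kappa(r-d)-N(K+\kappa)q .
\]
The right side is positive, since $d<1\le r$, and $N=0$ under (a) while
$N\le f$ under (b). This proves \eqref{eq:key}.

Finally, $h_c\ge0$ forces $y_j(\delta)>0$ for $j=l+c$, so
$Dh_c=\sigma'(y_j(\delta))\,Dy_j(\delta)>0$.
\end{proof}

\subsection{One Input for All HOCBFs}
The lemma gives a single input that meets all $f$ HOCBF constraints.

\begin{thm}
\label{thm:hocbf}
Let Assumption~\ref{as:input} and the conditions of Lemma~\ref{lem:contract}
hold, and take $\mathbf u=-\mu\mathbf p$. Then $\dot\psi_{c,1}$ and
$\psi_{c,2}$ tend to $+\infty$ as $\mu\to+\infty$, for every $c\in[f]$.
\end{thm}
\begin{proof}
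By \eqref{eq:psidot}, each is $\mu\,Dh_c$ plus a term independent of $\mu$, and
$Dh_c>0$.
\end{proof}

\section{CBF Composition}
\label{sec:comp}
\subsection{Validity of the Composed CBF}
We now obtain the corrected form of \cite[Theorem~3]{lee}.

\begin{thm}
\label{thm:main}
Let Assumptions~\ref{as:sep} and~\ref{as:input} hold, and let the weights and
gains be any positive numbers. Then \eqref{eq:goal} holds at each
$\mathbf x\in\mathcal C\cap\mathcal D$ that satisfies condition (a) of
Lemma~\ref{lem:contract}. If $q<q_*$ or $\delta=1$, it holds on all of
$\mathcal C\cap\mathcal D$, and $\phi$ is a valid CBF.
\end{thm}
\begin{proof}
Condition (a) is automatic when $\delta=1$, so Theorem~\ref{thm:hocbf} applies
in each case. By \eqref{eq:phidot}, $\dot\phi$ is a combination of the
$\dot\psi_{c,1}$ with positive coefficients independent of $\mathbf u$. Hence
$\dot\phi\to+\infty$ along $\mathbf u=-\mu\mathbf p$.
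\end{proof}

\begin{remark}
The bound $q_*$ does not depend on $s$, $\delta$, $\epsilon$, the gains or the
weights. In particular, the sigmoid may be arbitrarily steep. The bound is very
small when $s_A$ is large or $\Delta_d$ is small, and we do not claim that the
experiments of \cite{lee} satisfy it.
\end{remark}

\begin{remark}
A small change of design removes the bound. In \eqref{eq:rec}, replace
$\sigma(y)$ by the $C^2$ function $\rho(y)=\sigma(\max\{y,0\}^3)$. Then
$0\le\rho<1$ and $\rho'\ge0$, and both $\rho$ and $\rho'$ are positive exactly
when $y>0$. Condition (a) always holds, and the proofs above apply with $\rho$
in place of $\sigma$. Under Assumptions~\ref{as:sep} and~\ref{as:input}, the
modified $\phi$ is therefore a valid CBF for all parameters, and its safe set
still certifies strong $r$-robustness.
\end{remark}

\subsection{Arbitrary Parameters}
We return to the unmodified barrier. The states without an extreme agent,
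which \cite{lee} excludes, form a set of measure zero. For arbitrary
parameters, \eqref{eq:goal} does hold outside a set of measure zero, though not
always that one. This is weaker than validity. We use the standard fact that
the zero set of a real analytic function on $\mathbb R^{2M}$ has Lebesgue
measure zero unless the function vanishes identically \cite{mityagin}.

\begin{thm}
\label{thm:ae}
Under Assumption~\ref{as:input}, for every choice of parameters,
\eqref{eq:goal} holds at almost every $\mathbf x\in\mathcal C$.
\end{thm}
\begin{proof}
For $\mathbf u=-\mu\mathbf p$ with $\mu\in\mathbb R$, the coefficient of $\mu$
in $\dot\phi$ is $g=\sum_c\lambda_cDh_c$. So \eqref{eq:goal} holds wherever
$g\ne0$.

Fix one of the finitely many graphs $\mathcal G$ that occur in $\mathcal C$.
Define $g_{\mathcal G}$ on all of $\mathbb R^{2M}$ in the same way as $g$, but
with off-diagonal weights $\sigma_A((R^2-\Delta_{ij}^2)^3)$ on the edges of
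$\mathcal G$ and $0$ elsewhere. This function is real analytic, and it equals
$g$ at every state whose graph is $\mathcal G$. It suffices to find one point
of $\mathbb R^{2M}$ where $g_{\mathcal G}\ne0$.

Put all followers at the origin and all leaders at distance $R/2$ from it.
There $\bar a_{ji}\ge0$ for $j\in\mathcal F$, and contraction does not change
the weights between followers. Hence
\begin{equation}
Dy_j(k)=\sum_{i\in\mathcal L}D\bar a_{ji}
+\sum_{i\in\mathcal F}\bar a_{ji}\,D\pi_i(k-1).
\label{eq:leaders}
\end{equation}
By induction on $k$, this is nonnegative, and it is positive if $j$ is adjacent
to a leader in $\mathcal G$. Such a $j$ exists by
Proposition~\ref{prop:robust}, so $g_{\mathcal G}>0$ at this point.
\end{proof}

\section{A Counterexample}
\label{sec:counter}
We now show that Theorem~\ref{thm:main} needs some restriction, and that
``almost every'' cannot be removed from Theorem~\ref{thm:ae}. It is known that
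a candidate HOCBF can fail where its gradient vanishes \cite{tan,ong}. Here
negative activations make a positive combination of the gradients
$\nabla h_c$ vanish.

\begin{thm}
\label{thm:counter}
Let $m=2$, $l=2$, $f=3$, $r=1$, $\delta=2$ and $R=3$. Fix $q\in(0,1/2)$ and
$q_A,\epsilon\in(0,1)$. For every large enough $s_A$, and then every large
enough $s$, there are positive weights and gains and a state
$\mathbf x\in\mathcal C$ with the following properties. All distances are at
least $0.8$, an extreme agent exists, $\phi(\mathbf x)=0$, and
$\sup_{\mathbf u}\dot\phi(\mathbf x,\mathbf u)<0$.
\end{thm}
\begin{proof}
\emph{1) Positions.}
On the first coordinate axis, place the leaders at $\pm\xi$ and the followers
$c=1,2,3$ at $0,\zeta,-\zeta$. Let $(\xi,\zeta)$ lie on or near the segment
$J=[0.8,1.2]\times\{2.4\}$. On $J$, all distances are at least $0.8$, and the
outer followers are extreme agents. The central follower is adjacent to every
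other robot. An outer follower is adjacent only to the central follower and the
nearer leader.

After one round, the central and outer followers have states
\[
X=\sigma\big(2a(\xi)-1\big),\qquad Y=\sigma\big(a(\zeta-\xi)-1\big).
\]
Thus $h_1=\sigma(z_1)-\epsilon$ and $h_2=h_3=\sigma(z_2)-\epsilon$, where
\begin{align*}
z_1&=2a(\xi)+2a(\zeta)Y+dX-1,\\
z_2&=a(\zeta-\xi)+a(\zeta)X+dY-1 .
\end{align*}
For $0<t<t'<R$, we have $a(t)\to1$ as $s_A\to\infty$, and $b(t)/b(t')\to0$ by
\eqref{eq:sigprime} and \eqref{eq:b}. Fix $s_A$ so large that
\begin{equation}
a(2.4)>q+\tfrac12,\qquad
\frac{b(0.8)}{b(2.4)}+\frac{b(0.8)}{b(1.6)}<q .
\label{eq:sA}
\end{equation}
Then $2a(\xi)-1>0>a(\zeta-\xi)-1$ on $J$. As $s\to\infty$, it follows that
$X\to1$ and $Y\to-q$, and by \eqref{eq:sigprime} their first derivatives tend
to $0$, all uniformly on $J$. With gradients taken in $(\xi,\zeta)$, we obtain
the uniform limits
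\begin{align*}
z_1&\to2a(\xi)-2qa(\zeta)+d-1>0,\\
z_2&\to a(\zeta-\xi)+a(\zeta)-dq-1>0,\\
\nabla z_1&\to\big(-2b(\xi),\ 2qb(\zeta)\big),\\
\nabla z_2&\to\big(b(\zeta-\xi),\ -b(\zeta-\xi)-b(\zeta)\big).
\end{align*}
The determinant of the two limiting gradients is
\[
2b(\zeta)b(\zeta-\xi)
\left(\frac{b(\xi)}{b(\zeta)}+\frac{b(\xi)}{b(\zeta-\xi)}-q\right).
\]
It is negative at $\xi=0.8$ by \eqref{eq:sA}. It is positive at $\xi=1.2$,
where $\zeta-\xi=\xi$.

For all large $s$, therefore, every $h_c$ is positive on $J$, the gradients
$\nabla z_1,\nabla z_2$ have sign patterns $(-,+)$ and $(+,-)$, and their
determinant vanishes at some point of $J$. Let $\mathbf p$ be the configuration
at that point. The two gradients point in opposite directions there, so we can
choose $w_1>0$ and $w_2=w_3>0$ with
\begin{equation}
w_1\sigma'(z_1)\nabla z_1+2w_2\sigma'(z_2)\nabla z_2=0 .
\label{eq:balance}
\end{equation}

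\emph{2) The full gradient.}
Let $W=\sum_cw_ch_c$, as a function on $\mathbb R^{10}$. We use the elementary
case of symmetric criticality \cite{palais}. The function $W$ is invariant
under two orthogonal maps. One reflects every robot in the first axis. The
other negates all positions, swaps the leaders, and swaps the outer followers.
The vectors fixed by both maps form exactly the plane of configurations
parametrized by $(\xi,\zeta)$. Since $\mathbf p$ is fixed by both, so is
$\nabla W(\mathbf p)$, which therefore lies in this plane. By
\eqref{eq:balance} it is also orthogonal to the plane. Hence
$\nabla W(\mathbf p)=0$.

\emph{3) Velocities.}
Give one leader the velocity $(0,1)$ and leave the other robots at rest. Along
$\mathbf p+\tau\mathbf v$, the squared distances from this leader increase by
$\theta=\tau^2$, and no other distance changes. So
$h_c(\mathbf p+\tau\mathbf v)=H_c(\tau^2)$ for a $C^2$ function $H_c$, and
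\[
\nabla h_c\,\mathbf v=0,\qquad
\mathbf v^T\nabla^2h_c\,\mathbf v=2H_c'(0).
\]
The weights between followers are constant in $\theta$, so \eqref{eq:leaders}
holds with $\mathrm d/\mathrm d\theta$ in place of $D$. Its first sum is now
negative for the central follower and nonpositive for the others. Induction on
$k$ gives $H_1'(0)<0$ and $H_2'(0),H_3'(0)\le0$.

\emph{4) Gains.}
Set $\eta_{c,1}=\ln3/(w_ch_c(\mathbf p))$. At $\mathbf x=(\mathbf p,\mathbf v)$
we then have $w_c\psi_{c,1}=\ln3$. Thus $\mathbf x\in\mathcal C$,
$\phi(\mathbf x)=0$ and $\lambda_c=w_c/3$. By \eqref{eq:psidot} and
\eqref{eq:phidot},
\[
\dot\phi=\tfrac13\nabla W(\mathbf p)\,\mathbf u
+\tfrac23\sum_{c=1}^3w_cH_c'(0).
\]
The first term is zero, and the second is a negative constant.
\end{proof}

This state meets all the hypotheses of \cite[Theorem~3]{lee}, yet every input
drives $\phi$ below zero, so no class $\mathcal K$ function makes $\phi$ a CBF.
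Since $\sum_cw_c\nabla h_c=0$, the example also contradicts
\cite[Lemma~3]{lee}, which asserts that some partial derivative has the same
strict sign for all the $h_c$.

\section{Conclusion}
\label{sec:conclusion}
With unbounded inputs and separated robots, contracting the formation proves
the barrier inequality of Lee and Panagou by one induction, provided that the
intermediate activations are nonnegative or that $q<q_*$. For arbitrary
parameters the inequality holds at almost every safe state, but the barrier can
fail to be valid. As in \cite{lee}, collision avoidance is assumed here, and
its compatibility with the robustness constraint is not addressed.

\end{document}
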